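# Learning Hierarchical Networks from Fewer Samples than Neighbors: The Limiting Minimax Risk for Well-Conditioned Gaussian Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In hierarchical models of brain connectivity, a voxel may interact with entire regions, so it can have more neighbors than there are samples. We determine how accurately connections can be estimated in this regime. The data are $n$ Gaussian samples on $p$ voxels, and the covariance eigenvalues lie in a fixed, known interval $[1,\kappa]$. The target is the block of the precision matrix that joins two sets of $m$ voxels. The neighbors of the first set lie in a bounded number of unknown regions of a known tree, each of size at most $D$, where $D$ is the size of some region. For every fixed integer $r\ge1$, we prove that if
$$(m+\log p)^{1/r}D^{1-1/r}\ll n\ll m^{1/(r+1)}D^{1-1/(r+1)},$$
then the minimax risk in normalized Frobenius norm converges to
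$$\frac{\kappa-1}{2\kappa}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{r}.$$
A multi-round screening algorithm attains this limit in $O(npm)$ time. If the tree is withheld, the risk for a single entry stays at the value for $r=1$ whenever $1\ll n\ll\min(D,\sqrt p)$. Without sparsity ($D=p$), the law extends to every continuous function of the covariance matrix and to the operator norm: the limiting risk is the error of best polynomial approximation of degree $r$.

**Keywords:** Gaussian graphical model, tree-structured sparsity, screening, minimax risk, polynomial approximation, brain networks

## 1. INTRODUCTION

Many systems are measured at a fine scale and organized at coarser ones. Brain images are recorded voxel by voxel, while an anatomical atlas groups the voxels into a tree of regions. A connectivity analysis seeks the direct interactions at each level of this tree.

In a Gaussian graphical model, the direct interaction between voxel sets $A$ and $B$ is the block $\Theta_{AB}$ of the precision matrix $\Theta=\Sigma^{-1}$. This block depends on the rest of the brain, and omitting other regions biases it. Yang et al. [22] therefore fit all voxels jointly. Their tree-guided graphical lasso favors matrices supported on a few blocks of the atlas, and their screening rule makes the computation feasible. They analyze about 8,000 to 10,000 voxels using 1,724 genes as samples.

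Their work leaves open what such data can reveal. If a voxel interacts with a region of $D$ voxels, the usual theory of sparse estimation asks for at least order $D$ samples. When $n<D$, least squares regression on that region fits the data perfectly, even if the region is known in advance. It is then unclear whether the atlas can help.

We answer this question for well-conditioned models. In effect, $n$ samples give access to the $(A,B)$ blocks of $\Sigma,\Sigma^2,\dots,\Sigma^r$, computed within the relevant regions, where
$$r=\left\lfloor\frac{\log(D/m)}{\log(D/n)}\right\rfloor .$$
In the worst case, no estimator improves on the best linear combination of these blocks.

Our contributions are the following. All of them assume Gaussian data and $I\preceq\Sigma\preceq\kappa I$, with $\kappa$ fixed and known.

- We find the limiting minimax risk, including its constant, when the neighbors of $A$ lie in a bounded number of regions (Theorem 3). The result covers single voxels and growing regions. It excludes the transitions between consecutive values of $r$.
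- We give a screening algorithm that attains this risk (Theorem 1). A variant treats all levels of the tree at once without knowing $D$, at the cost of a factor of two (Corollary 1).
- Without sparsity, we prove the corresponding law for $f(\Sigma)_{AB}$, for every continuous $f$. The lower bound (Theorem 2) comes from the decay of mutual information along a chain of hidden common effects.
- We show that the tree is essential. For a single entry and $1\ll n\ll\min(D,\sqrt p)$, no estimator that lacks the tree has smaller limiting worst-case risk than a multiple of the sample covariance (Theorem 4).

The polynomial estimator builds on Kong and Valiant [11], who treated a scalar regression functional. Section 4 gives a detailed comparison.

**Notation:** The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle\cdot,\cdot\rangle$ is the trace inner product. $P_N$ is the coordinate projection onto $N\subseteq\{1,\dots,p\}$. Relative entropy and mutual information are $\mathrm{KL}$ and $\mathcal I$. We write $a\ll b$ for $a/b\to0$. The positive constants $c,C$ may change between lines, and they depend only on quantities declared fixed.

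**Organization:** Section 2 presents the model, the algorithm and the screening guarantee. Section 3 proves the lower bounds and the main theorem. Section 4 reviews related work, and Section 5 concludes.

## 2. ESTIMATION WITH FEWER SAMPLES THAN NEIGHBORS

Let $X\in\mathbb R^{n\times p}$ have independent $N(0,\Sigma)$ rows, where $\kappa>1$ is fixed and
$$\Sigma\in\mathcal P:=\{\Sigma: I\preceq\Sigma\preceq\kappa I\}.$$
We define the tree-sparse class in Section 2.1, describe the estimator in Section 2.2, and analyze it in Section 2.3.

### 2.1 Tree-Sparse Formulation

**DEFINITION 1.** *A tree $\mathcal T$ is a family of nonempty subsets of $\{1,\dots,p\}$, called regions. It contains the whole set and every singleton, and any two regions are nested or disjoint.*

*Given disjoint sets $A$ and $B$, the class $\mathcal P_{\mathcal T}(d,D)$ consists of the $\Sigma\in\mathcal P$ for which there are regions $G_1,\dots,G_d$, each of size at most $D$, such that*
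$$\Theta_{ij}=0\qquad\text{for all } i\in A,\quad j\notin A\cup B\cup G_1\cup\dots\cup G_d .$$

The tree is known, but $G_1,\dots,G_d$ are not. The nonzero blocks may be dense, and so may the rest of $\Theta$.

With $m=\max(|A|,|B|)$, the loss of an estimate $T$ is
$$\|T-\Theta_{AB}\|_F/\sqrt m .$$
This is the group norm of [22], scaled so that it is at most the operator norm.

For a continuous function $f$ on $[1,\kappa]$, let
$$E_r(f)=\min_{\deg q\le r}\ \max_{1\le x\le\kappa}|f(x)-q(x)| .$$
Chebyshev showed that, for $a>1$, the best degree-$r$ approximation of $1/(x-a)$ on $[-1,1]$ has error $(a-\sqrt{a^2-1})^r/(a^2-1)$; see [1]. A change of variable gives
$$E_r:=E_r(1/x)=\frac{\kappa-1}{2\kappa}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^r. \tag{1}$$

### 2.2 Algorithm

We replace $1/x$ by its best approximation $q(x)=\sum_{j=0}^r c_jx^j$. We estimate each power of $\Sigma$ by a product of independent sample covariances.

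We use the following Gaussian bound [4]. If $Z$ is a $\nu\times k$ standard Gaussian matrix, then with probability at least $1-2e^{-t}$,
$$\big|\,\|Zv\|-\sqrt\nu\,\big|\le\sqrt k+\sqrt{2t}\qquad\text{for all unit vectors }v. \tag{2}$$

**LEMMA 1.** *Fix $j\ge1$, and let $\Sigma\in\mathcal P$. Let $S_1,\dots,S_j$ be the sample covariances of independent batches of size $\nu$. Let $F,I_1,\dots,I_{j-1}$ be deterministic sets with $|F|\le2m$ and $|I_s|\le L$. If $t\ge1$ and $m+t\le\nu\le L$, then with probability at least $1-6je^{-t}$,*
$$\big\|P_FS_1P_{I_1}\cdots P_{I_{j-1}}S_jP_F-P_F\Sigma P_{I_1}\cdots P_{I_{j-1}}\Sigma P_F\big\|\le C\sqrt{\frac{(m+t)L^{j-1}}{\nu^j}} .$$

PROOF. Write one sample covariance as $S=\Sigma^{1/2}Z^TZ\Sigma^{1/2}/\nu$. Let $U,V$ be deterministic matrices of rank at most $2m$, and let $|N|\le L$. Apply (2) on the span of the columns of $\Sigma^{1/2}U$ and $\Sigma^{1/2}V$, and on the range of $\Sigma^{1/2}P_N$. With probability at least $1-6e^{-t}$,
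$$\|U^T(S-\Sigma)V\|\le C\sqrt{\frac{m+t}{\nu}}\,\|U\|\|V\|,\qquad \|P_NSV\|\le C\sqrt{\frac L\nu}\,\|V\|. \tag{3}$$

Put $V_j=P_F$ and $V_{s-1}=P_{I_{s-1}}S_sV_s$. Put $U_1=P_F$ and $U_{s+1}=P_{I_s}\Sigma U_s$. The difference in the lemma telescopes to
$$\sum_{s=1}^jU_s^T(S_s-\Sigma)V_s .$$
Each $V_s$ is independent of $S_s$ and has rank at most $2m$, so (3) applies conditionally. The second bound in (3) gives $\|V_s\|\le C(L/\nu)^{(j-s)/2}$. The first bound then controls each summand. □

Lemma 1 is useful only if the intermediate sets are not much larger than $D$. We choose them by screening.

Call the maximal regions of size at most $D$ *cells*. They partition the voxels. Let $F=A\cup B$ and $h=\lfloor r/2\rfloor$. We build sets $F=N_0\subseteq N_1\subseteq\dots\subseteq N_h$ and define
$$U_0=P_F,\qquad U_i=P_{N_i}\Sigma U_{i-1}.$$
In round $i$, the score of a cell $G$ is
$$g_i(G)=\frac1m\|P_G\Sigma U_{i-1}\|_F^2=\frac1m\operatorname{tr}\big(U_{i-1}^T\Sigma P_G\Sigma U_{i-1}\big). \tag{4}$$
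When written out, this trace contains $2i\le r$ factors $\Sigma$. The estimate $\hat g_i(G)$ replaces them by the sample covariances of $2i$ fresh batches. Set
$$\tau=\frac{(m+\log p)D^{r-1}}{n^r},\qquad k=\lceil\tau^{-1/(2r^2)}\rceil .$$

**Algorithm 1: Screened Polynomial Estimator**

Input: $X,\mathcal T,A,B,\kappa,r,D$. Output: $\widehat\Theta_{AB}$.

1. Split the samples into $r^2$ batches of size $\nu=\lfloor n/r^2\rfloor$.
2. For $i=1,\dots,h$, choose the $k_i=k^{h+1-i}$ cells with the largest $\hat g_i$, or all cells if there are fewer. Let $N_i$ be their union with $N_{i-1}$.
3. With $N=N_h$ and $r$ fresh batches, return
$$\widehat\Theta_{AB}=\sum_{j=1}^rc_j\,(S_1P_NS_2\cdots P_NS_j)_{AB}.$$

Every product can be evaluated by applying data batches and their transposes to a matrix with at most $2m$ columns. All scores in a round are sums of rowwise inner products of two such matrices. For fixed $r$, the cost is therefore $O(npm)$.

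### 2.3 Screening

The first round ranks cells by their marginal covariance with $F$, as group screening rules do. Later rounds can find cells that matter only after conditioning.

The algorithm may still miss true neighbors. The point of the analysis is that adding the missed cells would barely change the polynomial being estimated.

**THEOREM 1.** *Fix $\kappa>1$ and integers $d,r\ge1$. Suppose that $\Sigma\in\mathcal P_{\mathcal T}(d,D)$, $n\le D$ and $\tau\le c$. With probability at least $1-Cp^{-4}$, Algorithm 1 satisfies*
$$\|\widehat\Theta_{AB}-\Theta_{AB}\|_F/\sqrt m\le E_r+C\tau^{1/(4r^2)} .$$

PROOF. *Sampling error.* Since $n\le D$, we have $(m+\log p)/n\le\tau$. For small $c$, it follows that $k\ge2$ and $m+5\log p\le\nu$. Every cell and every $N_i$ has size at most $L=4k^hD$.

Apply Lemma 1 with $t=5\log p$ to each of the at most $hp+r$ products, conditionally on the earlier batches. With probability at least $1-Cp^{-4}$, each has operator error at most
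$$C\sqrt\tau\,k^{h(r-1)/2}\le C\tau^{1/4}k^{-h}.$$
Here we used $h(r+1)\le r^2$ and $k^{r^2}\le C\tau^{-1/2}$. The error matrices have rank at most $2m$. On this event, and for small $c$, we therefore have
$$|\hat g_i(G)-g_i(G)|\le k^{-h}\ \text{ for all } i,G,\qquad \|\widehat\Theta_{AB}-q(\Sigma_{NN})_{AB}\|\le C\tau^{1/4}. \tag{5}$$

*Unchosen cells.* The scores in round $i$ sum to $\|\Sigma U_{i-1}\|_F^2/m\le2\kappa^{2i}$. An unchosen cell has estimated score at most the average estimated score of the $k_i$ chosen cells. By (5), it satisfies
$$g_i(G)\le 2\kappa^{2i}/k_i+2k^{-h}\le C/k_i. \tag{6}$$

*Stability.* Let $N'$ be the union of $N$ with at most $d$ further cells, and put $\Sigma'=P_{N'}\Sigma P_{N'}$. The set $N'\setminus N_i$ is covered by cells not chosen in round $i$. Their number is at most
$$d+k_{i+1}+\dots+k_h\le d+2k_i/k .$$
By (6) and $k_i\ge k$,
$$\|(P_{N'}-P_{N_i})\Sigma U_{i-1}\|_F^2\le Cm/k .$$
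Since $P_{N'}U_{i-1}=U_{i-1}$, we also have
$$(\Sigma')^iP_F-U_i=\Sigma'\big((\Sigma')^{i-1}P_F-U_{i-1}\big)+(P_{N'}-P_{N_i})\Sigma U_{i-1}.$$
Induction gives $\|(\Sigma')^iP_F-U_i\|_F\le C\sqrt{m/k}$ for $i\le h$.

Write any $j\le r$ as $2i+e$, with $i\le h$ and $e\in\{0,1\}$. Then
$$P_F(\Sigma')^jP_F=\big((\Sigma')^iP_F\big)^T\,\Sigma^e\,\big((\Sigma')^iP_F\big).$$
This is within $C\sqrt{m/k}$ in Frobenius norm of $U_i^T\Sigma^eU_i$, which does not depend on $N'$. Comparing a general $N'$ with $N'=N$ gives
$$\|q(\Sigma_{NN})_{AB}-q(\Sigma_{N'N'})_{AB}\|_F\le C\sqrt{m/k}. \tag{7}$$

*Approximation error.* Choose the additional cells to contain $G_1,\dots,G_d$, and let $H$ be the complement of $N'$. Then $\Theta_{AH}=0$. The identity
$$(\Sigma_{N'N'})^{-1}=\Theta_{N'N'}-\Theta_{N'H}(\Theta_{HH})^{-1}\Theta_{HN'}$$
shows that the $(A,B)$ block of $(\Sigma_{N'N'})^{-1}$ is $\Theta_{AB}$. The spectrum of $\Sigma_{N'N'}$ lies in $[1,\kappa]$, so
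$$\|q(\Sigma_{N'N'})_{AB}-\Theta_{AB}\|\le E_r .$$
Combining this with (5) and (7) proves the theorem. □

Suppose, for example, that the neighbors of every voxel lie in $d$ regions of size at most $D$. Theorem 1 and a union bound then control all off-diagonal entries once $D^{1-1/r}(\log p)^{1/r}\ll n\le D$. For fixed $\varepsilon>0$, thresholding at $E_r+\varepsilon$ keeps every edge with $|\Theta_{ij}|>2E_r+2\varepsilon$ and no non-edge, with probability tending to one.

Different parts of the brain may require different values of $D$. The next result adapts to them by Lepski's method [12].

**COROLLARY 1.** *Fix $\kappa,d,R$ and $\varepsilon>0$. For disjoint regions $A,B$, let $m=\max(|A|,|B|)$, and let $D_{AB}$ be the least $D\ge n$ for which the condition of Definition 1 holds. There is an estimator, not using the $D_{AB}$, with the following property for every $\Sigma\in\mathcal P$. With probability at least $1-Cp^{-2}$, its loss is at most $2E_r+\varepsilon$ for all pairs $A,B$ and all $1\le r\le R$ such that*
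$$(m+\log p)D_{AB}^{\,r-1}\le cn^r .$$

PROOF. Choose $c$ so small that, for all $r\le R$ and $\tau\le c$, Theorem 1 applies with remainder at most $\varepsilon/2$. Only pairs with $m+\log p\le cn$ need to be considered. For such a pair, put
$$D_1=\max(p,n),\qquad D_j=n\left(\frac{cn}{m+\log p}\right)^{1/(j-1)}\quad(2\le j\le R).$$
Run Algorithm 1 with parameters $(j,D_j)$. Let $\mathcal B_j$ be the ball of radius $E_j+\varepsilon/2$, in the loss norm, around its output. Return a point of $\mathcal B_1\cap\dots\cap\mathcal B_j$, where $j$ is the largest index for which this set is nonempty.

If the displayed condition holds for $r$, then $D_{AB}\le D_j$ for all $j\le r$. By Theorem 1, the balls $\mathcal B_1,\dots,\mathcal B_r$ all contain $\Theta_{AB}$, except with probability $Cp^{-4}$. The returned point then lies in $\mathcal B_r$ as well, so its loss is at most $2E_r+\varepsilon$. There are at most $2p$ regions, and a union bound finishes the proof. □

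## 3. MINIMAX EVALUATION

We now show that $E_r$ cannot be improved. We join $A$ to $B$ through $r$ layers of voxels and wire the last link by an unknown orthogonal matrix $O$. The target block is then close to $E_rO$. Each layer transmits only a fraction of order $n/D$ of the information that reaches it. The data thus contain at most order $mn(n/D)^r$ nats about $O$, whereas estimating $O$ requires order $m^2$.

### 3.1 Three Lemmas

The first lemma is the Lanczos construction at the alternation points; compare [5].

**LEMMA 2.** *For every continuous $f$ on $[1,\kappa]$, there is a symmetric tridiagonal matrix $J$, indexed by $0,\dots,r+1$, whose spectrum lies in $[1,\kappa]$ and which satisfies $f(J)_{0,r+1}=E_r(f)$.*

PROOF. Let $q$ be the best approximation of degree at most $r$. By the equioscillation theorem, $f-q$ takes the values $\pm E_r(f)$ with alternating signs at some points $x_0<\dots<x_{r+1}$. Let $\omega_i$ be proportional to $\prod_{j\ne i}|x_i-x_j|^{-1}$, with $\sum_i\omega_i=1$. Put
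$$H=\operatorname{diag}(x_i),\qquad u=(\sqrt{\omega_i})_i,\qquad v=((-1)^i\sqrt{\omega_i})_i .$$
Divided differences of order $r+1$ annihilate polynomials of degree at most $r$. Hence $v\perp H^ju$ for $j\le r$, and
$$|u^Tf(H)v|=|u^T(f-q)(H)v|=E_r(f).$$

The vectors $u,Hu,\dots,H^{r+1}u$ are independent, by the Vandermonde determinant. Gram–Schmidt turns them into an orthonormal basis that starts with $u$ and ends with $\pm v$. In this basis $H$ is symmetric and Hessenberg, hence tridiagonal. Change the sign of the last basis vector if necessary. □

A probability measure is *$\alpha$-strongly log-concave* if its density is $e^{-\alpha|x|^2/2}$ times a log-concave function, which may vanish outside a convex set. Conditional laws inherit this property, and so do marginals [18]. Such a measure $\mu$ satisfies the logarithmic Sobolev and transport inequalities [2]:
$$\mathrm{KL}(\pi\|\mu)\le\frac1{2\alpha}\int\Big|\nabla\log\frac{d\pi}{d\mu}\Big|^2d\pi,\qquad \mathcal W_1(\pi,\mu)^2\le\frac2\alpha\mathrm{KL}(\pi\|\mu). \tag{8}$$
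Here $\mathcal W_1$ is the Wasserstein distance. We combine the two inequalities in the manner of Otto and Reznikoff [16].

**LEMMA 3.** *Let $\Omega$ be a compact convex set with nonempty interior. Let $\mu$ be an $\alpha$-strongly log-concave law on $\Omega\times\Omega$ with density $a(u)b(v)e^{\ell(u,v)}$. Assume that $a,b$ are positive and continuous, that $\ell$ is smooth, and that $\|\nabla_u\nabla_v\ell\|\le\eta$. Let $\mu_1,\mu_2$ be the marginals, and let $\mathcal K$ be the conditional law of $v$ given $u$. Then for every law $\pi$ on $\Omega$,*
$$\mathrm{KL}(\pi\mathcal K\|\mu_2)\le(\eta/\alpha)^2\,\mathrm{KL}(\pi\|\mu_1).$$

PROOF. We may assume that $\varphi=d\pi/d\mu_1$ exists. Then
$$\psi(v):=\frac{d(\pi\mathcal K)}{d\mu_2}(v)=\frac{\int\varphi(u)a(u)e^{\ell(u,v)}du}{\int a(u)e^{\ell(u,v)}du}.$$
Let $\pi_v$ and $\mu_v$ be the conditional laws of $u$ given $v$ under $\varphi\mu$ and $\mu$. Compactness permits differentiation under the integrals, which gives
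$$\nabla\log\psi(v)=\int\nabla_v\ell\,d\pi_v-\int\nabla_v\ell\,d\mu_v .$$
The integrand is $\eta$-Lipschitz in $u$. The transport inequality for $\mu_v$ therefore yields
$$|\nabla\log\psi(v)|^2\le(2\eta^2/\alpha)\,\mathrm{KL}(\pi_v\|\mu_v).$$
The logarithmic Sobolev inequality for $\mu_2$ now gives
$$\mathrm{KL}(\pi\mathcal K\|\mu_2)\le(\eta/\alpha)^2\int\mathrm{KL}(\pi_v\|\mu_v)\,d(\pi\mathcal K)(v).$$
By the chain rule, the integral is at most $\mathrm{KL}(\varphi\mu\|\mu)=\mathrm{KL}(\pi\|\mu_1)$. □

The last lemma is a standard comparison with a Gaussian matrix.

**LEMMA 4.** *Let $O$ be uniform on the $m\times m$ orthogonal matrices, and let $T$ be deterministic. Then*
$$\mathbb E\,e^{\langle T,O\rangle}\le e^{3\|T\|_F^2/(2m)} .$$

PROOF. A standard Gaussian $m\times m$ matrix has polar decomposition $Z=OH$, with $O$ uniform and independent of $H$. By symmetry $\mathbb EH=\gamma I$, where $\gamma=\mathbb Es$ and $s$ is a uniformly chosen singular value of $Z$. We have $\mathbb Es^2=m$ and $\mathbb Es^4=m(2m+1)$. Hölder's inequality gives $\gamma^2\ge(\mathbb Es^2)^3/\mathbb Es^4\ge m/3$.

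Since $O=\mathbb E[Z\mid O]/\gamma$, Jensen's inequality gives
$$\mathbb E\,e^{\langle T,O\rangle}\le\mathbb E\,e^{\langle T,Z\rangle/\gamma}=e^{\|T\|_F^2/(2\gamma^2)}.\qquad\square$$

### 3.2 Lower Bound

**THEOREM 2.** *Fix $\kappa>1$, an integer $r\ge1$ and a continuous $f$ on $[1,\kappa]$. Let $A,B$ be disjoint sets of size $m$, and let $G$ be a known set of size $D$. Suppose that*
$$m\le n,\qquad n\to\infty,\qquad n^{r+1}\ll mD^r .$$
*Then*
$$\liminf\ \inf_T\ \sup_\Sigma\ \mathbb E\,\frac{\|T-f(\Sigma)_{AB}\|_F}{\sqrt m}\ \ge\ E_r(f).$$
*The infimum is over all estimators. The supremum is over the $\Sigma\in\mathcal P$ for which $\Sigma-I$ is supported on $(A\cup B\cup G)^2$.*

PROOF. The hypotheses imply $n/D\to0$. Fix $\varepsilon>0$. Move the matrix of Lemma 2 slightly toward $\frac{1+\kappa}2I$. This gives a fixed tridiagonal matrix $J$ with spectrum in $(1,\kappa)$ and
$$\beta:=f(J)_{0,r+1}\ge E_r(f)-\varepsilon .$$
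The Cholesky factor $\Lambda$ of $J-I=\Lambda\Lambda^T$ is lower bidiagonal.

*Step 1: the prior.* Choose disjoint layers $H_1,\dots,H_r\subseteq G\setminus(A\cup B)$, each of size $M=\lfloor(D-2m)/r\rfloor$. Draw the following independently:

- a uniform $m\times m$ orthogonal matrix $O$;
- matrices $V_1,\dots,V_r\in\mathbb R^{M\times m}$ with independent $N(0,1/M)$ entries;
- standard Gaussian matrices $\xi_0,\dots,\xi_{r+1}\in\mathbb R^{n\times m}$;
- standard Gaussian noise matrices $Z_0,\dots,Z_{r+1}$ of the sizes required below.

Put $Y_i=\sum_j\Lambda_{ij}\xi_j$. Thus $Y_0$ involves only $\xi_0$, and each later $Y_i$ involves only $\xi_{i-1}$ and $\xi_i$. Write $\widetilde Y=Y_{r+1}+Z_{r+1}$, and define the columns of the data by
$$X_A=Y_0+Z_0,\qquad X_{H_i}=Y_iV_i^T+Z_i,\qquad X_B=\widetilde YO .$$
All other columns are independent standard Gaussians.

Given $O$ and the $V_i$, the rows of $X$ are independent $N(0,\Sigma)$ vectors with
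$$\Sigma=I+V\big((J-I)\otimes I_m\big)V^T .$$
Here $V=\operatorname{diag}(I_m,V_1,\dots,V_r,O^T)$, padded with zero rows. In particular, $\Sigma\succeq I$.

Let $\bar\Sigma$ be obtained by replacing each $V_i$ by its polar factor, which has orthonormal columns. Then $\|\bar\Sigma\|=\|J\|<\kappa$ and $f(\bar\Sigma)_{AB}=\beta O$. By (2) and $m/M\to0$, we have $\|\Sigma-\bar\Sigma\|=o(1)$ with probability tending to one. On that event $\Sigma\in\mathcal P$. Approximating $f$ uniformly by polynomials also gives $\|f(\Sigma)-f(\bar\Sigma)\|=o(1)$.

Let $K=\max|f|$. Projecting onto a ball that contains all targets does not increase the loss, so we may assume $\|T\|_F\le K\sqrt m$. Since $\|O\|_F=\sqrt m$, the maximal risk of $T$ is at least
$$\mathbb E\frac{\|T-\beta O\|_F}{\sqrt m}-o(1)\ \ge\ \beta-\frac{\mathbb E\langle T,O\rangle}{m}-o(1). \tag{9}$$
It remains to prove $\mathbb E\langle T,O\rangle\le o(m)$, uniformly in $T$. Because $|\langle T,O\rangle|\le Km$, events of probability $o(1)$ can be neglected.

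*Step 2: truncation.* Let $\Omega=\{\xi\in\mathbb R^{n\times m}:\|\xi\|\le3\sqrt n\}$. By (2) and $m\le n$, each $\xi_i$ lies in $\Omega$ with probability tending to one. From now on, we condition $\xi_0,\dots,\xi_r$ to lie in $\Omega$. They remain independent.

Integrate out the $V_i$. Given the $\xi_j$, the layers are independent, and the $M$ columns of $X_{H_i}$ are independent $N(0,\Gamma_i)$ vectors with
$$\Gamma_i=I_n+Y_iY_i^T/M .$$
For $1\le i\le r$ we have $\|Y_i\|\le C\sqrt n$, so $\|\Gamma_i-I\|\le Cn/M$.

Put $W_i=X_{H_i}X_{H_i}^T/M$ and $X_H=(X_{H_1},\dots,X_{H_r})$. Call a value $x$ of $X_H$ *good* if
$$\|W_i-I\|\le C\sqrt{n/M}\qquad\text{for all }i.$$
By (2), for a suitable $C$, the value of $X_H$ is good with probability tending to one.

*Step 3: the posterior is a weakly coupled chain.* Fix a good $x$. Given $X_H=x$, the density of $(\xi_0,\dots,\xi_r)$ on $\Omega^{r+1}$ is proportional to
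$$\exp\Big(-\frac12\sum_{i=0}^r\|\xi_i\|_F^2+\sum_{i=1}^r\ell_i\Big),\qquad \ell_i=-\frac M2\big(\log\det\Gamma_i+\operatorname{tr}(\Gamma_i^{-1}W_i)\big). \tag{10}$$

We bound the Hessian of $\ell_i$. Drop the index, put $Q=\Gamma^{-1}$, and differentiate along $Y+t\Delta$ at $t=0$. Then
$$\Gamma'=(\Delta Y^T+Y\Delta^T)/M,\qquad \Gamma''=2\Delta\Delta^T/M,$$
and
$$\ell''=-\frac M2\Big(\operatorname{tr}\big(Q(\Gamma-W)Q\Gamma''\big)-\operatorname{tr}(Q\Gamma'Q\Gamma')+2\operatorname{tr}(Q\Gamma'Q\Gamma'QW)\Big).$$
Since $\|Q\|\le1$,
$$|\ell''|\le\Big(\|\Gamma-W\|+2(1+2\|W\|)\frac{\|Y\|^2}{M}\Big)\|\Delta\|_F^2\le C\sqrt{n/M}\,\|\Delta\|_F^2 .$$

Hence $\ell_i$, as a function of $(\xi_{i-1},\xi_i)\in\Omega^2$, has Hessian norm at most
$$\eta:=C\sqrt{n/D}\to0 .$$
Each $\xi_j$ occurs in at most two of the $\ell_i$, so the Hessian of their sum has norm at most $2\eta$. The law (10) is therefore $\frac12$-strongly log-concave for all sufficiently large $D$.

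*Step 4: decay of information.* Given $X_H=x$, the joint density factors along a path. Thus
$$X_A\ -\ \xi_0\ -\ \xi_1\ -\ \cdots\ -\ \xi_r\ -\ \widetilde Y$$
is a Markov chain. The marginal law of each pair $(\xi_{i-1},\xi_i)$ satisfies the hypotheses of Lemma 3, with $\ell=\ell_i$ and $\alpha=\frac12$.

Apply that lemma with $\pi$ equal to the law of $\xi_{i-1}$ given $X_A$ and $X_H=x$, and average over $X_A$. This gives
$$\mathcal I(X_A;\xi_i\mid X_H=x)\le4\eta^2\,\mathcal I(X_A;\xi_{i-1}\mid X_H=x).$$
Iterating, and applying data processing to the last link, we obtain
$$\iota(x):=\mathcal I(X_A;\widetilde Y\mid X_H=x)\le(4\eta^2)^r\,\mathcal I(X_A;\xi_0\mid X_H=x).$$

The variables $X_A$ and $X_H$ are independent given $\xi_0$. Hence
$$\mathcal I(X_A;\xi_0\mid X_H)\le\mathcal I(X_A;\xi_0)\le\tfrac12\Lambda_{00}^2\,\mathbb E\|\xi_0\|_F^2\le Cmn .$$
The middle inequality compares the law of $X_A$ given $\xi_0$ with the standard Gaussian law. Averaging over good $x$ now gives
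$$\mathbb E\big[\iota(X_H)\mathbf 1_{\rm good}\big]\le Cmn(n/D)^r=o(m^2). \tag{11}$$

*Step 5: the wiring cannot be estimated.* Fix a good $x$. Let $\mathbb P_x$ be the conditional law of $(O,X)$ given $X_H=x$. Let $\mathbb Q_x$ be the law obtained when $\widetilde Y$ is instead drawn from its conditional marginal, independently of $X_A$. Since $O$ is independent of $(X_A,X_H,\widetilde Y)$,
$$\mathrm{KL}(\mathbb P_x\|\mathbb Q_x)=\iota(x).$$

Both $\Omega$ and (10) are invariant when all $\xi_i$ are multiplied on the right by the same orthogonal matrix. The conditional law of $\widetilde Y$ is therefore invariant under right multiplication. It follows that, under $\mathbb Q_x$, the matrix $O$ is uniform and independent of $X$.

The variational formula for relative entropy and Lemma 4 give, for every $\lambda>0$,
$$\lambda\,\mathbb E_{\mathbb P_x}\langle T,O\rangle\le\iota(x)+\log\mathbb E_{\mathbb Q_x}e^{\lambda\langle T,O\rangle}\le\iota(x)+\tfrac32\lambda^2K^2 .$$
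Optimizing over $\lambda$ yields $\mathbb E_{\mathbb P_x}\langle T,O\rangle\le K\sqrt{6\iota(x)}$. By (11) and Cauchy–Schwarz, $\mathbb E\langle T,O\rangle\le o(m)$. Substitute this in (9) and let $\varepsilon\to0$. □

### 3.3 The Limiting Risk

The two bounds combine to give our main result.

**THEOREM 3.** *Fix $\kappa>1$ and integers $d,r\ge1$. Let $A,B$ be disjoint sets of size $m$.*

*(a) Let $D$ be the size of some region of $\mathcal T$. If*
$$(m+\log p)^{1/r}D^{1-1/r}\ll n\ll m^{1/(r+1)}D^{1-1/(r+1)},$$
*then*
$$\inf_T\sup_{\Sigma\in\mathcal P_{\mathcal T}(d,D)}\mathbb E\,\frac{\|T-\Theta_{AB}\|_F}{\sqrt m}\ \longrightarrow\ \frac{\kappa-1}{2\kappa}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^r .$$

*(b) Fix a continuous $f$ on $[1,\kappa]$. If*
$$m^{1/r}p^{1-1/r}\ll n\ll m^{1/(r+1)}p^{1-1/(r+1)},$$
*then*
$$\inf_T\sup_{\Sigma\in\mathcal P}\mathbb E\,\|T-f(\Sigma)_{AB}\|\ \longrightarrow\ E_r(f).$$
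*The same limit holds in normalized Frobenius norm.*

PROOF. In (b), put $D=p$. In both parts, the ratios $mD^{r-1}/n^r$ and $n^{r+1}/(mD^r)$ tend to zero. Their product is $n/D$, so $n\ll D$. The first ratio then gives $m\ll n$.

Theorem 2 gives both lower bounds. For (a), take $G$ to be a region of size $D$. The matrices in Theorem 2 then belong to $\mathcal P_{\mathcal T}(d,D)$. For (b), take $G$ to be the set of all voxels.

For the upper bound in (a), project the output of Algorithm 1 onto the ball $\{\|T\|_F\le\sqrt m\}$, which contains $\Theta_{AB}$. The loss does not increase and is at most $2$. Theorem 1 bounds its expectation by $E_r+o(1)$.

For the upper bound in (b), let $q=\sum_jc_jx^j$ be the best approximation of $f$. Use $r$ equal batches and
$$T=\sum_{j=1}^rc_j(S_1\cdots S_j)_{AB}.$$
Apply Lemma 1 with $L=p$, letting $t\to\infty$ so slowly that $(m+t)p^{r-1}\ll n^r$. Uniformly over $\mathcal P$, we get $\|T-q(\Sigma)_{AB}\|=o(1)$ with probability tending to one. Replace $T$ by zero if $\|T\|>1+\max_{[1,\kappa]}|q|$. The loss is then bounded, and its expectation is at most $E_r(f)+o(1)$.

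The normalized Frobenius norm is at most the operator norm, so both risks in (b) have the stated limit. □

### 3.4 Discussions

**Polynomial scales:** Let $m=D^{\mu+o(1)}$, $n=D^{\gamma+o(1)}$ and $\log p=D^{o(1)}$, with $0\le\mu<\gamma<1$. If $(1-\mu)/(1-\gamma)$ is not an integer, Theorem 3(a) applies with
$$r=\left\lfloor\frac{1-\mu}{1-\gamma}\right\rfloor .$$
If instead $n=D^{1-o(1)}\le D$, Theorem 1 applies for every fixed $r$, and the risk tends to zero. Consistent estimation is thus possible with $n=o(D)$.

**Other connectivity measures:** Theorem 3(b) covers the matrix logarithm, the whitening matrix $\Sigma^{-1/2}$ and ridge inverses. For each of them, the statistical problem reduces to a problem of approximation on an interval.

**Withholding the tree:** Let $A=\{a\}$ and $B=\{b\}$. The union of $\mathcal P_{\mathcal T}(1,D)$ over all trees is an ordinary sparse class, which we call $\mathcal S(D)$. It consists of the $\Sigma\in\mathcal P$ for which row $a$ of $\Theta$ has at most $D$ nonzero entries outside $\{a,b\}$. A second-moment argument of the kind used in [19, 20] determines its risk.

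**THEOREM 4.** *Fix $\kappa>1$. If $D\le p-2$ and $1\ll n\ll\min(D,\sqrt p)$, then*
$$\inf_T\sup_{\Sigma\in\mathcal S(D)}\mathbb E\,|T-\Theta_{ab}|\longrightarrow E_1 .$$

PROOF. Let $c_0+c_1x$ be the best linear approximation of $1/x$, and let $S=X^TX/n$. The estimator $c_1S_{ab}$ has risk at most $E_1+C/\sqrt n$.

For the lower bound, take $J$ from Lemma 2 with $r=1$ and $f(x)=1/x$. Let $w$ have a uniformly random support of size $D$ outside $\{a,b\}$, with independent entries $\pm D^{-1/2}$ on that support. Define $\Sigma_{w,\pm}$ to act as $J$ on the orthonormal triple $(e_a,w,\pm e_b)$, and as $J_{11}I$ on the orthogonal complement. Then $\Sigma_{w,\pm}\in\mathcal S(D)$ and $\Theta_{ab}=\pm E_1$.

Divide coordinate $a$ by $\sqrt{J_{00}}$, coordinate $b$ by $\sqrt{J_{22}}$, and the others by $\sqrt{J_{11}}$. For either sign, the covariance becomes
$$I+\Delta_w,\qquad \Delta_w=zw^T+wz^T .$$
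Here $z$ is supported on $\{a,b\}$ and does not depend on $w$. Positive definiteness gives $\theta:=\|z\|<1$.

Let $w'$ be an independent copy of $w$, and put $s=\langle w,w'\rangle$. Gaussian integration gives the $\chi^2$ divergence of the mixture over $w$ from the standard Gaussian law:
$$1+\chi^2=\mathbb E\det(I-\Delta_w\Delta_{w'})^{-n/2}=\mathbb E(1-\theta^2s)^{-n}\le\mathbb E\,e^{\lambda|s|},\qquad\lambda=\frac{n\theta^2}{1-\theta^2}.$$

The overlap $Q$ of the two supports is hypergeometric with mean $D^2/(p-2)$. Its moment generating function is at most that of the corresponding binomial variable [7]. Given $Q$, the variable $Ds$ is a sum of $Q$ independent signs. Hence $\mathbb Es^2=1/(p-2)$, and
$$\mathbb E\,e^{2\lambda|s|}\le2\,\mathbb E\,e^{2\lambda^2Q/D^2}\le2\exp\Big(\frac{D^2}{p-2}\big(e^{2\lambda^2/D^2}-1\big)\Big)\le C .$$
Using $e^y-1\le ye^y$ and Cauchy–Schwarz, we get $\chi^2\le C\lambda/\sqrt{p-2}\to0$.

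Both mixtures thus approach the same law in total variation. Their targets differ by $2E_1$, so every estimator has maximal risk at least $E_1-o(1)$. □

Table 1 evaluates these limits in one setting.

**Table 1: Limiting minimax risk for $\kappa=4$ and $p=D^3$, as $D\to\infty$.**

| Target | $n=D^{0.6}$ | $n=D^{0.7}$ | $n=D^{0.85}$ | $n=D/\log D$ |
|---|---|---|---|---|
| One entry, tree withheld | 1/8 | 1/8 | 1/8 | 1/8 |
| One entry, tree known | 1/24 | 1/72 | 1/1944 | 0 |
| Block with $m=\sqrt D$, tree known | 1/8 | 1/8 | 1/72 | 0 |

## 4. RELATED WORK

Screening for the graphical lasso originates in [15, 21]. It was extended to group penalties by Kolar, Liu and Xing [8], and to tree penalties by Yang et al. [22]. These rules preserve the solution of an optimization problem. Luo, Song and Witten [14] instead screen to retain the true edges, under a lower bound on their marginal correlations. Our rule needs no such lower bound, because it only has to preserve a polynomial of the covariance approximately.

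For group graphical lasso with groups of size $m$ and group degree $d$, the analysis in [8] gives exact recovery under irrepresentability and a minimum edge strength, from order $d^2m^2\log p$ samples. Ren et al. [19] establish the entrywise minimax rate $\max\{D\log p/n,\ n^{-1/2}\}$ for sparse matrices of degree $D$, under conditions that include $n\gtrsim D\log p$. These results reach vanishing edge strengths, but they require more samples than neighbors. Eldan [6] shows that, without eigenvalue restrictions, one entry of a dense precision matrix requires order $p$ samples.

The closest work is that of Kong and Valiant [10, 11]. In [11] they estimate the unexplained variance in a dense regression, which is the reciprocal of a diagonal entry of $\Theta$. For well-conditioned designs they reach error $\varepsilon$ with $p^{1-1/O(\log(1/\varepsilon))}$ samples, up to factors depending on $\varepsilon$, and they prove a lower bound of the same form. The combination of unbiased estimates of covariance powers with a polynomial approximation of the inverse is theirs. For $m=1$ and $D=p$, our upper bound is essentially their argument. Verzelen and Gassiat [20] had earlier proved an impossibility result for this functional under unknown design covariance.

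Theorem 3 goes beyond these results in three ways. It treats blocks of growing size and identifies the thresholds $m^{1/r}D^{1-1/r}$. It gives the limiting risk itself, and in the dense case it does so for every continuous spectral function. For the precision matrix, it also replaces the ambient dimension by the size of an unknown neighboring region. Functionals of $f(\Sigma)$ in the opposite regime, where the dimension is smaller than $n$, are studied by Koltchinskii [9].

Best polynomial approximation is known to govern the estimation of nonsmooth scalar functionals [3, 13]. The lower bounds there make two moment-matched mixtures indistinguishable. Our proof controls the information about an entire orthogonal matrix, and this information may diverge as long as it is $o(m^2)$. Chaining strong data-processing inequalities is an established method [17]. The additional step here is to realize the extremal tridiagonal matrix as a latent chain that becomes weakly coupled and strongly log-concave once its layers are observed.

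## 5. CONCLUSION AND FUTURE WORK

We determined the limiting minimax risk for off-diagonal blocks of well-conditioned, tree-sparse Gaussian precision matrices when samples are fewer than neighbors. Away from the transitions, it equals Chebyshev's approximation error, with a degree set by the block size, the region size and the sample size. Multi-round screening attains this risk. For single entries and $p\gg n^2$, the tree can make the difference between consistency and a fixed error.

Several questions remain open. The risk at the transitions is not determined, nor is the exact operator-norm constant when the neighboring regions are unknown. Our results concern the model class that motivates the tree-guided graphical lasso, and they do not give the risk of that estimator. Finally, the constants in the remainder terms grow with $r$ and $\kappa$, and we have not tested the algorithm on data. Applications to smooth brain images will require a weaker assumption than a fixed, known condition number.
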